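# On Uniform Recoverability: The Null Space of a Nearly Square Sub-Gaussian Matrix Is Asymptotically Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovery by ℓ₁-minimization depends on the measurement matrix only through its null space. Zhang proposed to explain the common behavior of different random matrices by a common limit law for the null vectors of their $m\times(m+1)$ submatrices. We prove such a law for the entire null space and determine how far it extends.

Let $A$ be an $(n-d)\times n$ matrix with iid sub-Gaussian entries of mean zero and variance one.

(a) The null space of $A$ can be coupled with a uniformly random subspace so that their distance is at most $e^{-cn/d}$, except with probability $C(d+\log^4n)/\sqrt n$. If the entries have a density of bounded variation, the total variation distance is at most $C(d+\log^4n)/\sqrt n$.

(b) The precision $e^{-cn/d}$ is optimal for random signs, up to the value of $c$. The threshold $d\asymp\sqrt n$ is optimal whenever the third moment is zero and the fourth is not 3.

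(c) For every $d$ there is a coupling with expected distance at most $C(d/n)^c$. For random signs, the distance can be made to tend to zero exactly when $d=o(n)$.

**Key words.** ℓ₁-minimization, uniform recoverability, random null space, total variation, universality, random sign matrices.

## 1 Introduction

### 1.1 Why Do Different Random Matrices Recover Alike?

In compressive sensing, a sparse signal $\bar x\in\mathbb R^n$ is reconstructed from $m<n$ measurements by solving

$$\min\{\|x\|_1: Ax=A\bar x,\ x\in\Omega\},\tag{1}$$

where $\Omega$ encodes prior information. The feasible set is $(\bar x+\mathcal N(A))\cap\Omega$, so only the null space $\mathcal N(A)$ matters.

Experiments suggest that the distribution of the entries of a random $A$ has almost no effect on (1). Zhang [17] called this *uniform recoverability*. With $v(k)$ denoting the best $k$-term approximation of $v$, he considered

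$$\lambda_k(v)=\frac{\|v\|_1-2\|v(k)\|_1}{\|v\|_2},\qquad \Lambda_k(A)=\min_{0\ne v\in\mathcal N(A)}\lambda_k(v).$$

For $\Omega=\mathbb R^n$, all $k$-sparse signals are recovered exactly when $\Lambda_k(A)>0$. Zhang related $\Lambda_k(A)$ to the null vectors of the $m\times(m+1)$ submatrices of $A$, whose coordinates are determinants. From Girko's theorems [6] and from simulations, he argued that the limiting behavior of these vectors should not depend on the entry distribution.

The theorems he invoked describe one determinant or one ratio of determinants, while $\lambda_k$ involves all $m+1$ coordinates. Two questions therefore remain. Is the law of the whole null vector universal? If so, how many columns can be added before the null space reveals the distribution of the entries?

### 1.2 Current Theory

Donoho and Tanner [5] documented the universality of recovery thresholds. For a fixed signal it was proved by Bayati, Lelarge and Montanari [3] and by Oymak and Tropp [11], under different assumptions. These results locate a phase transition. They do not compare the laws of null spaces.

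The closest earlier work is that of Nguyen and Vu [10] on the null vector of an $m\times(m+1)$ sub-Gaussian matrix. They bounded its largest and smallest coordinates. They also proved asymptotic normality of $m^c$ coordinates for a small $c$, and, for symmetric entries, of a fixed linear functional. Rudelson and Vershynin [12, 14] proved that random null spaces are delocalized and have no arithmetic structure. Tao and Vu [15] proved that the law of the least singular value is universal. To our knowledge, the law of the whole null vector has not been determined in this literature.

### 1.3 Contributions of this Paper

Write $d=n-m$. For iid centered sub-Gaussian entries, we find two thresholds.

The first is $d\asymp\sqrt n$. If $d=o(\sqrt n)$ and the entries have a density of bounded variation, then asymptotically no test distinguishes $\mathcal N(A)$ from a uniformly random subspace. For discrete entries the two can be coupled to within $e^{-cn/d}$ (Theorem 1). Both conclusions fail when $d$ is a small multiple of $\sqrt n$, provided the third moment vanishes and the fourth is not 3 (Theorem 2). This case includes random signs and uniform entries.

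The second threshold is $d\asymp n$. For $d=o(n)$, the two subspaces can still be coupled so that all principal angles tend to zero (Theorem 3). For random signs this is impossible when $d$ is proportional to $n$.

The case $d=1$ answers the first question above. Corollary 1 extends the answer to laws symmetric about a nonzero mean, including the uniform distribution on $[0,1]$ simulated in [17]. Our theorems concern nearly square matrices, or nearly square submatrices of a wide matrix. We make no claim about recovery thresholds when $d$ is proportional to $n$.

The proof of Theorem 1 shows that the law of $\mathcal N(A)$ changes slowly under rotations. Positive curvature of the Grassmannian then forces it to be nearly uniform. To bound the rate of change, we project a block of rows onto the null space of the others, a device of Tao and Vu [15], and average their conditional scores. Conditioning a score on a projection is familiar from the entropic central limit theorem [1].

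### 1.4 Notation and Organization

Fix $K\ge2$. A random variable $\xi$ is *normalized* if $\mathbf E\xi=0$, $\mathbf E\xi^2=1$ and $\mathbf Ee^{\xi^2/K^2}\le2$. It is *smooth* if it has a density whose variation on $\mathbb R$ is at most $K$. A matrix is *admissible* if its entries are independent and normalized, and the entries of column $j$ share the law of a variable $\xi_j$.

The letters $G,\Gamma$ denote standard normal matrices. Constants $c,C>0$ depend only on $K$ unless stated otherwise. In proofs we take $n$ large. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $s(B)$ for the least singular value. The orthogonal projection onto $V$ is $P_V$, and $\operatorname{gap}(V,V')=\|P_V-P_{V'}\|$. The subspace $\mathcal H$ is uniformly distributed on the Grassmannian $\mathbf G(n,d)$, and TV is the total variation distance between laws. Finally,

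$$\varepsilon=(d+\log^4n)/\sqrt n.$$

Section 2 studies the projection of one row onto the null space of other rows. Section 3 contains the uniformity theorem, Section 4 the two thresholds, and Section 5 concluding remarks.

## 2 Regularity of Random Null Spaces

### 2.1 Preliminaries

The Hanson–Wright inequality [13] states that, if $x$ has independent normalized coordinates, then

$$\mathbf P(|x^TMx-\operatorname{tr}M|>h)\le2\exp\big(-c\min\{h^2/|M|^2,\ h/\|M\|\}\big).\tag{2}$$

A matrix with independent normalized entries and at most $n$ rows and columns has norm at most $C\sqrt n$, except with probability $e^{-n}$. Esseen's inequality states that

$$\sup_u\mathbf P(|\zeta-u|\le h)\le Ch\int_{-1/h}^{1/h}|\mathbf Ee^{is\zeta}|\,ds.\tag{3}$$

If $B,B'$ have the same size and full row rank, then

$$\operatorname{gap}(\mathcal N(B),\mathcal N(B'))\le\frac{\|B-B'\|}{s(B)},\qquad |P_{\mathcal N(B)}-P_{\mathcal N(B')}|\le\frac{2|B-B'|}{s(B)}.\tag{4}$$

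Two subspaces of equal dimension have orthonormal bases $U,U'$ with $\|U-U'\|$ at most twice their gap.

### 2.2 Entries of the Projection

**Lemma 1.** *Let $\log^4n\le D\le n/2$. Let $B$ be $(n-D)\times n$, with independent normalized entries having densities, and let $P=P_{\mathcal N(B)}$. Outside an event of negligible probability, $P_{ii}=(1+o(1))D/n$ uniformly in $i$. Moreover,*

$$\|P_{ij}-\delta_{ij}D/n\|_{L^p}\le C_p\sqrt D/n,\qquad\text{and}\qquad |\mathbf EP_{ij}^3|\le CD/n^3\ \text{ for } i\ne j.$$

*Proof.* Fix $i\ne j$. Let $B_1$ consist of columns $i,j$, let $B_2$ consist of the rest, and put $Q=(B_2B_2^T)^{-1}$. Project two rows $u,v$ of $B_2$ onto the $D$-dimensional null space of its other rows. The inverse of their Gram matrix is the $\{u,v\}$ block of $Q$. By (2), this Gram matrix differs from $DI$ by more than $hD$ with probability at most $Ce^{-cDh^2}$, for $h\le1$.

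Hence all the numbers $DQ_{uv}-\delta_{uv}$ are $O(D^{-1/2}\log^{0.6}n)$ on an event $\mathcal E$ with negligible complement. Restricted to $\mathcal E$, they have $L^p$ norms at most $C_pD^{-1/2}$. Both bounds then also hold for

$$\omega=|Q|/\tau+|\tau D/n-1|,\qquad\text{where }\tau=1+\operatorname{tr}Q.$$

The $\{i,j\}$ block of $P$ is

$$(I+B_1^TQB_1)^{-1}=\tau^{-1}(I+E)^{-1},\qquad E=\tau^{-1}\big(B_1^TQB_1-(\operatorname{tr}Q)I\big).$$

By (2), $\mathbf P(\|E\|>h\omega\mid B_2)\le Ce^{-ch}$. Taking $h=\log^{1.2}n$ gives $\|E\|=o(1)$ outside a negligible event. The assertion about $P_{ii}$ and the $L^p$ bound follow.

When $\|E\|\le1/2$, we have $P_{ij}^3=-\tau^{-3}(E_{12}^3+O(\|E\|^4))$. On $\mathcal E$, independence of the two columns gives

$$|\mathbf E(E_{12}^3\mid B_2)|\le C\tau^{-3}\sum_{u,v}|Q_{uv}|^3\le C\omega^2/n.$$

Thus $|\mathbf EP_{ij}^3|\le C(D/n)^3\big((Dn)^{-1}+D^{-2}\big)\le CD/n^3$. ∎

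### 2.3 Absence of Arithmetic Structure

Let $\xi=(\xi_1,\dots,\xi_n)$ be a row of an admissible matrix, and let $\xi'$ be an independent copy. Choose a constant $K_1$ so that each event $\Omega_j=\{|\xi_j|,|\xi_j'|\le K_1,\ |\xi_j-\xi_j'|\ge1\}$ has probability at least $c$. Define

$$\mathcal D_j(s)=\mathbf E\big[\sin^2(s(\xi_j-\xi_j')/2);\Omega_j\big],\qquad\mathcal D(x)=\sum_j\mathcal D_j(x_j).$$

The function $\sqrt{\mathcal D}$ is 1-Lipschitz, and $\mathcal D_j(s)\ge cs^2$ for $|s|\le1/K_1$. Expanding the squared modulus gives

$$|\mathbf Ee^{(u+is)\xi_j}|\le e^{-c\mathcal D_j(s)}\,\mathbf Ee^{u\xi_j}\qquad(|u|\le1).\tag{5}$$

A *$\sigma$-smoothed row* is $a=(\xi+\sigma g)/\sqrt{1+\sigma^2}$, where $g$ is an independent standard normal vector and $0\le\sigma\le1$. Its coordinates are normalized after enlarging $K$ by a constant factor.

The next lemma is a variant of the structure theorem of Rudelson and Vershynin [12]. We follow their method, and include the proof because our entries are not identically distributed.

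**Lemma 2.** *Let $1\le r\le\sqrt n$. Let $B$ have $n-r$ independent smoothed rows, possibly with different values of $\sigma$. With probability at least $1-e^{-cn}$, the space $W=\mathcal N(B)$ satisfies*

$$\mathcal D(x)\ge c\min\{|x|^2,n\}\quad\text{for all }x\in W\text{ with }|x|\le e^{c_1n/r}.\tag{6}$$

*Proof.* We work on the event $\|B\|\le C\sqrt n$. For a fixed unit vector $x$, we have $\mathbf P(|Bx|\le\sqrt n/2)\le e^{-cn}$. Take a union bound over a $\delta$-net of the $\delta n$-sparse unit vectors, with $\delta$ a small constant. It shows that, except with probability $e^{-cn}$, no unit vector of $W$ is within $\delta$ of a $\delta n$-sparse vector.

A vector of norm at most $c_0\sqrt n$, where $c_0=\sqrt\delta/K_1$, has at most $\delta n$ coordinates exceeding $1/K_1$ in modulus. Hence $\mathcal D(x)\ge c'|x|^2$ for all $x\in W$ with $|x|\le c_0\sqrt n$.

Let $\alpha$ be small; the constants below do not depend on it. Suppose some $x\in W$ has $c_0\sqrt n\le|x|\le e^{\alpha^3n/r}$ and $\mathcal D(x)\le\alpha^2n$. Choose one of least norm. Then

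$$\mathcal D(x)\le\alpha^2n,\qquad\mathcal D(sx)\ge\min\{c's^2|x|^2,\alpha^2n\}\quad(|s|<1).\tag{7}$$

For $c_0\sqrt n\le T\le e^{\alpha^3n/r}$, let $\Sigma_T$ be the deterministic set of all $x\in\mathbb R^n$ that satisfy (7) and $T\le|x|\le2T$.

Fix $x\in\Sigma_T$. By (3) and (5), each coordinate of $Bx$ lies in a given unit interval with probability at most $C/T$. Markov's inequality applied to $\exp(-|Bx|^2/(\alpha^2n))$ yields

$$\mathbf P(|Bx|\le C\alpha n)\le C^n(\alpha\sqrt n/T)^{n-r}.$$

Take a maximal $\alpha\sqrt n$-separated subset of $\Sigma_T$. The balls of radius $\alpha\sqrt n/2$ about its points are disjoint and lie in $\{|x|\le3T,\ \mathcal D(x)\le4\alpha^2n\}$. This set has volume at most

$$e^{13n}\prod_j\int e^{-\mathcal D_j(s)/\alpha^2-ns^2/T^2}ds\le(C\alpha T/\sqrt n)^n.$$

Here Jensen's inequality on $\Omega_j$ reduces each integral to the case $\mathcal D_j(s)=c\sin^2(\zeta s)$ with $1/2\le\zeta\le K_1$. Each ball has volume at least $(c\alpha)^n$, so the subset has at most $(CT/\sqrt n)^n$ points.

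Consequently $W$ meets $\Sigma_T$ with probability at most $C^n\alpha^{n-r}T^r$, which is at most $e^{-n}$ for small $\alpha$. Summing over $O(n)$ dyadic values of $T$ proves (6) with $c_1=\alpha^3$. ∎

### 2.4 The Projection of One Row

Let $\log^4n\le D\le\sqrt n$. Call a subspace $W$ of dimension $r\le D$ *$D$-regular* if it satisfies (6) and $\Pi=P_W$ has all diagonal entries at most $2D/n$. By Lemmas 1 and 2, the null space of $n-r$ rows with positive smoothing is $D$-regular outside a negligible event. Indeed, it is contained in the null space of the first $n-D$ rows.

With $\kappa_j=\mathbf E\xi_j^3$, define nonnegative numbers $t_3,t_4,t$ by

$$t_3^2=\sum_{i,j}\kappa_i\kappa_j\Pi_{ij}^3,\qquad t_4^2=\sum_{i,j}\Pi_{ij}^4,\qquad t^2=\frac Dn+t_3^2+t_4.$$

For a null space of dimension $D$, Lemma 1 gives

$$\mathbf Et^2\le\frac{CD}n,\qquad\|t^2\|_{L^3}\le\frac{CD^{3/2}}n,\qquad\text{and }\ \|t^2\|_{L^3}\le\frac{CD}n\ \text{ if all }\kappa_j=0.\tag{8}$$

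Now fix $W$, and let $U\in\mathbb R^{n\times r}$ be an orthonormal basis of it, with rows $b_j$. Let $a$ be a $\sigma$-smoothed row with density $p$, and put

$$\psi(a)=-\nabla\log p(a)-a.$$

Integration by parts gives $\mathbf E[a\psi(a)^T]=0$. Since $-\nabla\log p(a)=\sigma^{-1}\sqrt{1+\sigma^2}\,\mathbf E(g\mid a)$, each moment of $|\psi(a)|$ is bounded by a polynomial in $n$ and $1/\sigma$.

Let $f=f_\sigma$ be the density of $Y=U^Ta$, and set

$$N(y)=f(y)\,\mathbf E[a\psi(a)^TU\mid Y=y].$$

Write $f_e,N_e$ for the even parts of $f,N$, and $\phi$ for the standard normal density on $\mathbb R^r$.

**Lemma 3.** *There are constants $K_2,c_2,c_3$ with the following property. Let $\log^4n\le D\le c_2\sqrt n$, let $W$ be $D$-regular of dimension $r$, and let $e^{-c_3n/r}\le\sigma'\le\sigma\le1$. With $R=K_2\sqrt D$, we have $\mathbf P(|Y|>R)\le e^{-D}$ and*

$$\int_{|y|\le R}|f_e/\phi-1|^4\phi\le Ct^8,\qquad\int_{|y|\le R}|N_e|^2/\phi\le CDt^4.\tag{9}$$

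*Also, $\int|f_\sigma-f_{\sigma'}|\le Cn\sigma^2$ up to a negligible term.*

*Proof.* The tail bound follows from (2). We choose $K_2$ large and then $c_2$ small, so that $\eta=2R\sqrt{2D/n}$ is as small as needed. On the complex ball $\mathcal B=\{z\in\mathbb C^r:|z|\le2R\}$ we have $|b_j\cdot z|\le\eta$. Dot products are bilinear.

For a function $q$, put $\tilde q(z)=e^{-z\cdot z/2}\int e^{z\cdot u}q(u)\,du$. Let

$$h_j(s)=\log\mathbf Ee^{sa_j}-s^2/2=\sum_{k\ge3}c_{kj}s^k,\qquad|c_{kj}|\le C^k.$$

On $\mathcal B$ we have $F:=\tilde f=e^H$, where $H(z)=\sum_jh_j(b_j\cdot z)$. Integration by parts gives

$$\tilde N(z)=e^{-z\cdot z/2}\,\mathbf E[(U+az^T-aY^T)e^{z\cdot Y}].\tag{10}$$

On $\mathcal B$ this becomes

$$\tilde N=-F\,\big[\operatorname{diag}(h'')U+(Uz+h')\nabla H^T\big],\tag{11}$$

where $h'$ and $h''$ have coordinates $h_j'(b_j\cdot z)$ and $h_j''(b_j\cdot z)$.

*Step 1: inversion.* For $q=f$ or $q=N$, Fourier inversion gives

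$$q(y)/\phi(y)=\int\tilde q(y+ix)\phi(x)\,dx.$$

Let $|y|\le R$. The expectations in $F$ and in (10) are sums of products of one-dimensional Laplace transforms, with at most two derivatives in each product. Apply (5) to the undifferentiated factors, and use $\mathcal D_j\le1$ for the others. This gives

$$|\tilde q(y+ix)|\phi(x)\le n^C(1+|x|)^2F(y)\exp\Big(-c\,\mathcal D\Big(\frac{Ux}{\sqrt{1+\sigma^2}}\Big)-\frac{\sigma^2|x|^2}4\Big).$$

Here $F(y)\le e^{C\eta R^2}$. By (6), the integral over $|x|>R$ is at most

$$n^Ce^{C\eta R^2}\Big[C^re^{-cR^2}+(C/\sigma)^{r+2}\big(e^{-cn}+\exp(-\sigma^2e^{2c_1n/r}/8)\big)\Big].$$

For small $c_3$ this is at most $n^Ce^{-D}$, which is negligible.

Let $\|\cdot\|_{(p)}$ be the $L^p$ norm when $z=y+ix$ has independent standard normal real and imaginary parts and is conditioned on $\mathcal B$. Jensen's inequality now gives

$$\Big(\int_{|y|\le R}|q/\phi|^p\phi\Big)^{1/p}\le\|\tilde q\|_{(p)}+\text{negligible}.\tag{12}$$

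The same applies to $q=\phi$, to reflections, and to sums and differences of these functions.

*Step 2: moments on the ball.* The conditioned Gaussian measure satisfies the Gaussian logarithmic Sobolev inequality, because $\mathcal B$ is convex. By Bobkov and Götze [4], it therefore satisfies

$$\mathbf Ee^{u-\mathbf Eu}\le\mathbf Ee^{|\nabla u|^2}.\tag{13}$$

Let $S=\sum_j|b_j\cdot z|^4$. Then $\|S\|_{(16)}\le CD^2/n$ and $|\nabla S|^2\le16\eta^2S$. If $32\mu\eta^2\le1$, then (13) gives $\mathbf Ee^{\mu S}\le e^{\mu\mathbf ES}(\mathbf Ee^{\mu S})^{1/2}$, so $\mathbf Ee^{\mu S}\le e^{C\mu}$.

Circular symmetry gives $\mathbf EH=0$, and we have $|\nabla H|^2\le|h'|^2\le CS$. Applying (13) to $16\operatorname{Re}H$ shows that $\|F\|_{(16)}\le C$.

Let $H_k$ be the part of $H$ of degree $k$. Without conditioning,

$$\mathbf E|H_k|^2=2^kk!\sum_{i,j}c_{ki}c_{kj}\Pi_{ij}^k,\qquad\mathbf E|\nabla H_k|^2=\frac k2\,\mathbf E|H_k|^2.$$

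By Gaussian hypercontractivity, $\|H_k\|_{(16)}+\|\nabla H_k\|_{(16)}$ is at most $Ct_3$ for $k=3$. For $4\le k\le R^2$ it is at most

$$(Ck)^{k/2}(2D/n)^{(k-4)/2}t_4\le Ck^2(C\eta)^{k-4}t_4.$$

For $k>R^2$, the pointwise bound $Cnk(C\eta)^{k-1}$ has a negligible sum. Thus, in $\|\cdot\|_{(16)}$, the function $H_3$ and its gradient are $O(t)$, while $H-H_3$ and its gradient are $O(t^2)$. Regularity also gives $t\le C$.

*Step 3: parity.* Taylor's formula and Hölder's inequality give $\|F-1-H_3\|_{(4)}\le Ct^2$. Since $H_3$ is odd, (12) proves the first bound in (9).

Write the bracket in (11) as $B_1+B_2$, where

$$B_1=\operatorname{diag}(6c_{3j}\,b_j\cdot z)U+Uz\,\nabla H_3^T.$$

The function $B_1$ is odd, and $\|B_1\|_{(8)}\le C\sqrt D\,t$. Furthermore,

$$|B_2|\le C\sqrt{DS/n}+2R\,|\nabla(H-H_3)|+C\sqrt S\,|\nabla H|,$$

so $\|B_2\|_{(8)}\le C\sqrt D\,t^2$. Hence $\|\tilde N+B_1\|_{(2)}\le C\sqrt D\,t^2$. Taking even parts in (12) proves the second bound.

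Finally, changing $\sigma$ to $\sigma'$ rescales the argument of $H$ by $1+O(\sigma^2)$. This changes $H$ by at most $Cn\sigma^2$ on $\mathcal B$. The last assertion follows from (12), the bound on $F$, and the tail bound. ∎

## 3 Uniformity of the Null Space

### 3.1 Preliminaries

A tangent vector to $\mathbf G(n,d)$ at $V$ is a matrix $X=(I-P_V)XP_V$. It moves $P_V$ with velocity $X+X^T$. With the metric $|X|$, the Ricci curvature is $n-2$.

**Proposition 1.** *Suppose a random $V\in\mathbf G(n,d)$ satisfies $|\mathbf E\operatorname{div}X(V)|\le M\sup|X|$ for all smooth tangent fields $X$. Then $\mathrm{TV}(V,\mathcal H)\le CM/\sqrt n$.*

*Proof.* Let $u_s$ be the heat flow of a smooth function $u$ with $|u|\le1$. The reverse local Poincaré inequality [2, Theorem 4.7.2] gives $|\nabla u_s|^2\le(n-2)/(e^{2(n-2)s}-1)$. Insert this in

$$\mathbf Eu(\mathcal H)-\mathbf Eu(V)=\int_0^\infty\mathbf E\operatorname{div}\nabla u_s(V)\,ds.\qquad∎$$

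### 3.2 Results

**Theorem 1.** *Let $A$ be an admissible $(n-d)\times n$ matrix.*

*(a) There is a coupling with $\mathbf P\big(\operatorname{gap}(\mathcal N(A),\mathcal H)>e^{-cn/d}\big)\le C\varepsilon$.*

*(b) If the entries are smooth, then $\mathrm{TV}(\mathcal N(A),\mathcal H)\le C\varepsilon$.*

**Remark 1.** In case (b), every event concerning the solutions of (1) has its Gaussian probability up to $C\varepsilon$. The event may involve all signals and all sets $\Omega$ at once.

**Remark 2.** Part (a) transfers fine statistics to sign matrices. For $d=1$, the unit null vector $v$ has the extreme-value limits of a uniform point on the sphere. For example, $n^{3/2}\min_i|v_i|$ converges in law to an exponential variable of mean $\sqrt{\pi/2}$.

A nonzero mean makes $\mathcal N(A)$ almost orthogonal to the all-ones vector $\mathbf 1$. Random column signs remove this effect and leave $\lambda_k$ and $\Lambda_k$ unchanged.

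**Corollary 1.** *Start with iid entries $\mu+\xi$, where $\xi$ is normalized and symmetric. Obtain $A$ by multiplying the columns by independent uniform signs. Then both parts of Theorem 1 hold, with constants depending also on $\mu$.*

**Corollary 2.** *Let $A$ be as in Theorem 1 or Corollary 1. It can be coupled with a standard normal matrix $G$ so that, except with probability $C\varepsilon$,*

$$\max_k|\Lambda_k(A)-\Lambda_k(G)|\le e^{-cn/d}.$$

*If $d\le c\sqrt{n/\log n}$, one can also require that, for some random $\theta\ne0$, all $m\times m$ minors satisfy*

$$\Big|\frac{\det A_I}{\theta\det G_I}-1\Big|\le e^{-cn/d}.$$

In this range, the normalized vectors of determinants studied in [17] are therefore universal jointly, over all $m\times(m+1)$ submatrices.

### 3.3 Proof of Theorem 1

Put $D=2d+\lceil\log^4n\rceil$. We may assume $D\le c_2\sqrt n$, since otherwise the bounds are trivial. Set

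$$\sigma_0=e^{-c_3n/(d+1)},\qquad\sigma_1=n^{-2},\qquad V=\mathcal N(A+\sigma_1G).$$

Thus $V$ is the null space of $\sigma_1$-smoothed rows $a_1,\dots,a_m$.

**Lemma 4.** *Every smooth tangent field $X$ satisfies*

$$\mathbf E\operatorname{div}X(V)=-m\,\mathbf E[a_1^TX(V)\psi(a_1)].\tag{14}$$

*There are random variables $Z',Z''\ge0$, not depending on $X$ and with second moments at most $n^C$, such that*

$$|\mathbf E\operatorname{div}X(V)|\le\mathbf E\big[|X(V)|(Z'+Z'')\big],\qquad\mathbf E(Z'+Z'')\le CD.\tag{15}$$

*If all $\kappa_j=0$, then $\|Z'\|_{L^2}\le CD$ and $\mathbf EZ''\le CDn^{-3/4}$.*

*Proof.* Rotating every row by $e^{sO}$, with $O$ skew-symmetric, rotates $V$ in the same way. Change variables and differentiate the density. Since $a^TOa=0$, we obtain for smooth $u$

$$\frac d{ds}\Big|_{s=0}\mathbf Eu(e^{sO}V)=\mathbf E\Big[u(V)\sum_\ell\psi(a_\ell)^TOa_\ell\Big].$$

The field $X$ is generated at $V$ by $X-X^T$. Expand this matrix in a fixed basis of skew-symmetric matrices, and apply the identity to each coefficient. Fixed rotations generate divergence-free fields, so the left sides sum to $\mathbf E\operatorname{div}X$. Since $Xa_\ell=0$ and the rows are exchangeable, (14) follows.

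Let $L=D-d\ge D/2$. Let $W$ be the null space of $a_{L+1},\dots,a_m$, with orthonormal basis $U$, and put $Y_\ell=U^Ta_\ell$ for $\ell\le L$. The space $V\subset W$ is determined by $W$ and the unordered pairs $\{Y_\ell,-Y_\ell\}$. Average (14) over the first $L$ rows and condition on these data. Because $X=XUU^T$, we get

$$\mathbf E\operatorname{div}X(V)=-\mathbf E\Big\langle X(V)U,\ \frac mL\sum_{\ell\le L}M(Y_\ell)\Big\rangle,\qquad M=N_e/f_e.$$

Given $W$, the matrices $M(Y_\ell)$ are iid with mean zero.

Suppose $W$ is $D$-regular. Split $M=M'+M''$, where $M'$ is the restriction of $M$ to $\{|y|\le R,\ f_e\ge\phi/2\}$. By (9),

$$\mathbf E(|M'(Y)|^2\mid W)\le CDt^4.$$

The set $\{|y|\le R,\ f_e<\phi/2\}$ has Gaussian measure at most $Ct^8$. By Cauchy–Schwarz and (9),

$$\mathbf E(|M''(Y)|\mid W)\le C\sqrt D\,t^6.$$

Here the region $|y|>R$ contributes negligibly, because the moments of $|a||\psi(a)|$ are polynomial in $n$.

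Center $M'$ and $M''$ conditionally on $W$. Let $Z'$ and $Z''$ be the norms of the corresponding sums, multiplied by $m/L$. For irregular $W$, assign the whole sum to $Z''$; this also contributes negligibly. Independence gives

$$\mathbf E(Z'^2\mid W)\le Cn^2t^4,\qquad\mathbf EZ''\le Cn\sqrt D\,\mathbf Et^6.$$

By (8), $\mathbf EZ'\le CD$ and $\mathbf EZ''\le CD^5/n^2\le CD$. The last bound in (8) gives the assertions for $\kappa_j=0$. ∎

Proposition 1 and Lemma 4 give $\mathrm{TV}(V,\mathcal H)\le C\varepsilon$. It remains to remove the smoothing.

Lower $\sigma_1$ to $\sigma_0$ one row at a time. Given the other rows, the null space depends only on the projection of the changing row onto a space of dimension $d+1$. That space is $D$-regular outside a negligible event. The last assertion of Lemma 3 gives

$$\mathrm{TV}(\mathcal N(A+\sigma_0G),V)\le C/n,\qquad\text{hence}\qquad\mathrm{TV}(\mathcal N(A+\sigma_0G),\mathcal H)\le C\varepsilon.\tag{16}$$

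For smooth entries, $\mathrm{TV}(A,A+\sigma_0G)\le Kn^2\sigma_0$. This proves (b).

For (a), fix a row $\xi$ of $A$ and choose a unit vector $x$ in the null space of the other rows. Lemma 2, (3) and (5) give $\mathbf P(|\xi\cdot x|\le n^{-5/2})\le Cn^{-5/2}$. Also, $s(A)$ is at least $m^{-1/2}$ times the least distance from a row to the span of the others. Hence

$$\mathbf P(s(A)\le n^{-3})\le C/n.\tag{17}$$

By (4), except with probability $C/n$,

$$\operatorname{gap}(\mathcal N(A),\mathcal N(A+\sigma_0G))\le n^4\sigma_0\le e^{-cn/d}.\tag{18}$$

Together with (16), this proves (a). ∎

### 3.4 Proofs of the Corollaries

*Proof of Corollary 1.* We may assume $d\le c\sqrt n$. First omit the column signs, and multiply the rows by independent signs $e_\ell$. The null space is unchanged, and by symmetry the matrix becomes $\hat AM$, where

$$\hat A=[\,\Xi\ \ e\,],\qquad M=\begin{pmatrix}I\\ \mu\mathbf 1^T\end{pmatrix}.$$

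Here $\Xi$ has iid entries distributed as $\xi$, so $\hat A$ is admissible. Since $\mathcal N(\hat AM)$ is a function of $\mathcal N(\hat A)$, applying (16) to $\hat A$ shows that $\mathcal N((\hat A+\sigma_0G)M)$ is within $C\varepsilon$ of $\mathcal N(GM)$ in total variation.

For smooth $\xi$, removing the smoothing translates $\Xi$ and costs at most $Cn^2\sigma_0$. In general, let $w$ be a unit normal to the range of $M$. Then $s(\hat AM)\ge s(\hat A)|P_{\mathcal N(\hat A)}w|$. By Theorem 1(a) and (17), this is at least $cn^{-4}$ except with probability $C\varepsilon$. So (4) removes the smoothing as before.

Now restore the column signs $u\in\{\pm1\}^n$. The Gaussian null space is spanned by $d$ independent vectors with law $N(0,(I+\mu^2uu^T)^{-1})$. After averaging over $u$, their likelihood ratio with respect to standard normal vectors has second moment

$$\mathbf E(1-\beta^2\rho^2)^{-d/2},\qquad\beta=\frac{n\mu^2}{1+n\mu^2},\qquad\rho=\frac{u\cdot u'}n,$$

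where $u'$ is an independent copy of $u$. Splitting at $|\rho|=1/2$ bounds this by

$$(1-2d/n)^{-1/2}+2e^{-n/8}(1+n\mu^2)^{d/2}\le1+Cd/n.$$

The remaining total variation distance is thus at most $C\sqrt{d/n}\le C\varepsilon$. ∎

*Proof of Corollary 2.* Realize $\mathcal H$ as $\mathcal N(G)$. The first assertion holds because $\lambda_k$ is $3\sqrt n$-Lipschitz on the unit sphere.

Let $\delta=e^{-cn/d}$ bound the gap. Up to a common factor and fixed signs, the maximal minors of a matrix are the complementary $d\times d$ minors of an orthonormal basis of its null space. For suitable bases of our two null spaces, these minors differ by at most $2d\delta$.

Represent $\mathcal H$ as the range of an $n\times d$ matrix $\Gamma$. Its minors have absolute values $|\det\Gamma_J|/\sqrt{\det\Gamma^T\Gamma}$. The denominator is at most $(3\sqrt n)^d$ outside a negligible event. The numerator is a product of independent $\chi_1,\dots,\chi_d$ variables, so $\mathbf P(|\det\Gamma_J|\le h)\le Ch$. Some minor is therefore smaller than $\sqrt\delta$ with probability at most $Cn^{2d}\sqrt\delta$, up to a negligible term. This is negligible in the stated range. Otherwise all relative errors are at most $2d\sqrt\delta$. ∎

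## 4 The Two Thresholds

### 4.1 Results

**Theorem 2.** *(a) If $A$ is an $(n-d)\times n$ matrix of random signs, every coupling satisfies*

$$\mathbf P\big(\operatorname{gap}(\mathcal N(A),\mathcal H)\le e^{-3n/d}\big)\le e^{-n}.$$

*(b) Let the entries be iid copies of a fixed normalized $\xi$ with $\mathbf E\xi^3=0$ and $\mathbf E\xi^4\ne3$. If $d/\sqrt n\to\gamma\in(0,c]$, every sequence of couplings satisfies*

$$\liminf\mathbf P\big(\operatorname{gap}(\mathcal N(A),\mathcal H)>n^{-2}\big)>0.$$

*(c) If the variable in (b) is also smooth, then, as $m\to\infty$,*

$$\mathrm{TV}(\mathcal N(A),\mathcal H)\to0\quad\text{if and only if}\quad d=o(\sqrt m).$$

**Theorem 3.** *Let $A$ be $(n-d)\times n$ with iid normalized entries, where $1\le d<n$. There is a coupling with*

$$\mathbf E\operatorname{gap}(\mathcal N(A),\mathcal H)\le C(d/n)^c.$$

**Remark 3.** By Theorems 2(a) and 3, for random signs the gap can be made to tend to zero in probability exactly when $d=o(n)$.

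### 4.2 Proof of Theorem 2

(a) The space $\mathcal N(A)$ is orthogonal to a sign vector. For a fixed unit vector $w$, the beta distribution gives $\mathbf P(|P_{\mathcal H}w|\le\delta)\le(e\delta^2n/d)^{d/2}$. Take $\delta=e^{-3n/d}$ and sum over the $2^n$ normalized sign vectors.

(b) Suppose the assertion fails along a subsequence. By (16) and (18), the space $V$ of Section 3.3 can then be coupled with $\mathcal H$ so that their gap is at most $2n^{-2}$ with probability tending to one.

For a subspace with projection $P$, define

$$\Delta=\operatorname{diag}(P_{ii}-d/n),\qquad\Theta=\operatorname{tr}\Delta^2,\qquad X=(I-P)\Delta P=\tfrac14\nabla\Theta.$$

We compute the limit of $\mathbf E\operatorname{div}X(V)$ in two ways.

*First computation.* Sum the second derivatives of $\Theta$ along an orthonormal family of geodesics. This gives

$$\operatorname{div}X=2dm/n-(n+2)\Theta.$$

Put

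$$T=\frac{n^{3/2}}d\Big(\Theta-\frac{2dm}{n(n+2)}\Big),\qquad J=\frac nd|X|.$$

Since $|X|^2\le\sum_i\Delta_{ii}^2P_{ii}$, Lemma 1 bounds $J$ in every $L^p$, for both $V$ and $\mathcal H$. For a smooth function $\chi$,

$$\frac{\sqrt n}d\operatorname{div}(\chi(T)X)=-(1+2/n)T\chi(T)+4\chi'(T)J^2.\tag{19}$$

Every divergence has mean zero at $\mathcal H$. Taking $\chi(T)=T$ gives $\mathbf ET(\mathcal H)^2\le C$.

Under the assumed coupling, the two values of $T$ differ by $o(1)$ in probability, as do those of $J$. Let $0\le\chi\le1$ have compact support and equal one on $[-h,h]$. By (19) and uniform integrability, $\mathbf E\operatorname{div}(\chi(T)X)(V)\to0$. By Lemma 4 and Hölder's inequality,

$$|\mathbf E\operatorname{div}((1-\chi(T))X)(V)|\le\frac dn\,\mathbf E\big[J\,1_{|T|>h}(Z'+Z'')\big]\le C\gamma^2h^{-1/2}+o(1).$$

For the $Z''$ term, we used that $J\le n^{0.1}$ outside a negligible event. Letting $h\to\infty$ shows that $\mathbf E\operatorname{div}X(V)\to0$.

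*Second computation.* Condition on the null space $W$ of all rows except $a=a_1$. Write $r=d+1$, $\Pi=P_W$, $w=\Pi a$, $u=w/|w|$ and $\Delta_0=\operatorname{diag}(\Pi_{ii}-r/n)$. Outside a negligible event, $W$ is $r$-regular and $\|\Delta_0\|\le n^{-0.99}\sqrt r$.

We have $P=\Pi-uu^T$ and $a^TX=a^T\Delta P$. Approximate $\Delta P$ by the quadratic polynomial

$$X_2=\Delta_0\Pi-r^{-1}\Delta_0ww^T-\operatorname{diag}(w_i^2/r-1/n)\Pi.$$

The error is exactly

$$\Delta P-X_2=\Big(\frac{|w|^2}r-1\Big)\big[\Delta_0uu^T+\operatorname{diag}(u_i^2)\Pi\big]+\operatorname{diag}(u_i^2-1/n)uu^T.$$

It is even in $w$, and its $L^2$ norm is $O(n^{-0.99})$ when $w$ is standard normal in $W$. Its contribution to (14) is therefore a pairing with $N_e$. By (8) and (9), with $D=r$, that contribution is at most $Cn^{0.01}\sqrt r\,\mathbf Et^2=o(1)$.

Let $\kappa=\mathbf Ea_i^4-3$, which tends to $\mathbf E\xi^4-3$. Integration by parts shows that $\mathbf E[a_ia_ka_l\psi_j(a)]$ equals $-\kappa$ if $i=j=k=l$, and equals zero otherwise. Together with $\mathbf E[a\psi^T]=0$, this gives

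$$\mathbf E[a^TX_2\psi(a)\mid W]=\frac\kappa r\sum_i\big((\Delta_0)_{ii}\Pi_{ii}^2+\Pi_{ii}^3\big)=(1+o(1))\,\kappa\,\frac{r^2}{n^2}.$$

By (14), $\mathbf E\operatorname{div}X(V)\to-(\mathbf E\xi^4-3)\gamma^2\ne0$. This contradicts the first computation.

(c) Sufficiency is Theorem 1(b). Suppose $d\ge\gamma\sqrt m$ along a subsequence, with $\gamma$ small, and put $d'=\lfloor\gamma\sqrt m\rfloor$. Intersect both subspaces with $\mathbb R^{m+d'}$. We obtain the null space of the first $m+d'$ columns and a uniform member of $\mathbf G(m+d',d')$. This operation cannot increase total variation, so (b) applies. ∎

### 4.3 Proof of Theorem 3

We use four published estimates.

1. If $B$ is $(n-r)\times n$ with iid normalized entries, then $s(B)\ge cr/\sqrt n$ except with probability $2e^{-cr}$ [12].
2. If $B$ is $r\times n$ with independent centered entries, and $U$ is a fixed $n\times2r$ matrix with $\|U\|\le1$, then $\mathbf E\|BU\|\le C\sqrt r\max_{i,j}\|B_{ij}\|_{L^5}$ [16].
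3. For independent centered entries, $\mathbf E\|B\|$ is at most $C$ times the sum of $\max_i(\sum_j\mathbf EB_{ij}^2)^{1/2}$, $\max_j(\sum_i\mathbf EB_{ij}^2)^{1/2}$ and $(\sum_{i,j}\mathbf EB_{ij}^4)^{1/4}$ [7].
4. A law with relative entropy $I$ with respect to a product law on $N$ coordinates can be coupled with it so that, on average, at most $\sqrt{NI/2}$ coordinates differ [9].

We also need a Stein kernel bound in the spirit of [8].

**Lemma 5.** *Let $\Phi$ be an integrable random vector and $\mathcal T$ a bounded random symmetric operator. Suppose $\mathbf E\langle\Phi,\nabla u(\Phi)\rangle=\mathbf E\langle\mathcal T,\nabla^2u(\Phi)\rangle$ for all smooth $u$ with bounded derivatives. For any norm, $\Phi$ can be coupled with a standard normal vector at expected distance at most $\mathbf E\|(\mathcal T-I)Z\|$, where $Z$ is an independent standard normal vector.*

*Proof.* Let $u$ be 1-Lipschitz for the norm. Interpolation along the Ornstein–Uhlenbeck semigroup and Gaussian integration by parts give

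$$\mathbf Eu(\Phi)-\mathbf Eu(Z)=\int_0^\infty\frac{e^{-2s}}{\sqrt{1-e^{-2s}}}\,\mathbf E\big\langle(\mathcal T-I)Z,\nabla u(e^{-s}\Phi+\sqrt{1-e^{-2s}}Z)\big\rangle\,ds.$$

The weight integrates to one. Apply Kantorovich duality. ∎

By Theorem 1(a), we may assume $n^{1/3}\le d\le cn$. By estimate 1 and (4), we may also smooth the entries at level $n^{-10}$, so that they have a density. Let $V_r$ be the null space of the first $n-r$ rows, and let $V_r^*$ be a uniformly chosen $d$-dimensional subspace of it. Note that $V_d^*=\mathcal N(A)$. Write $\beta=r/n$.

*Step 1: from $V_r^*$ to $V_{2r}^*$.* Let $d\le r\le n/4$. Condition on an orthonormal basis $U$ of $V_{2r}$. By Lemma 1, we may assume its rows have squared norms at most $4\beta$. Then $V_r=U\mathcal N(\Xi U)$, where $\Xi$ consists of the next $r$ rows.

With probability $\theta=\beta^{1/8}$, independently replace each entry of $\Xi$ by an $N(0,K^2)$ variable. Call the result $\Xi'$. By estimate 2, $\mathbf E\|(\Xi-\Xi')U\|\le C\theta^{1/5}\sqrt r$.

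The new entry density $p$ has Stein kernel $\tau(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$. It satisfies $0\le\tau\le C/\theta$ and $\mathbf E\tau=1+O(\theta)$. Lemma 5 applies to $\Xi'U$ with

$$\mathcal TZ=\big(\tau(\Xi')\circ ZU^T\big)U,$$

where $\circ$ is the entrywise product.

Write $ZU^T=S_1+S_2$, where $S_1$ clips each entry to $[-\beta^{1/4},\beta^{1/4}]$. Condition on $Z$ and center $\tau(\Xi')$. By estimate 2, the term with $S_1$ contributes at most $C\theta^{-1}\beta^{1/4}\sqrt r$.

The row and column norms of $S_2$ are 1-Lipschitz in $Z$, with means at most $C\sqrt n\,e^{-c/\sqrt\beta}$. The same bound holds for the mean of its entrywise $\ell_4$ norm. By estimate 3 and Gaussian concentration, the term with $S_2$ contributes at most

$$C\theta^{-1}\big(\sqrt n\,e^{-c/\sqrt\beta}+\sqrt{\log n}\big).$$

Centering costs $C\theta\sqrt r$. Since $r\ge n^{1/3}$, we obtain a coupling with $\mathbf E\|\Xi U-\Gamma\|\le C\beta^{1/40}\sqrt r$.

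The $r\times2r$ matrix $\Gamma$ has $s(\Gamma)\ge c\sqrt r$ outside a negligible event. By (4), $V_r$ is within expected gap $C\beta^{1/40}$ of a uniform $r$-dimensional subspace of $V_{2r}$. Using nearby orthonormal bases, we can couple $V_r^*$ and $V_{2r}^*$ within expected gap $C\beta^{1/40}$.

*Step 2: from $V_r^*$ to $\mathcal H$.* Put $\delta=d/n$, and choose $r=2^jd$ with $\beta\asymp\delta^{1/40}$. Let $B$ be the matrix defining $V_r$, and let $P=P_{V_r}$. With independent $n\times d$ matrices $\Gamma,\Gamma'$, set

$$\Phi=\beta^{-1/2}P\Gamma+\delta\Gamma'.$$

The first summand has range $V_r^*$ and mean squared norm $nd$. The capacity bound for a Gaussian channel shows that the mutual information of $B$ and $\Phi$ is at most $\frac{nd}2\log(1+\delta^{-2})$.

Apply estimate 4 conditionally on $\Phi$. It gives a copy $B'$ of $B$, independent of $\Phi$, that differs from $B$ in at most $C\delta^{2/5}n^2$ entries on average. By Cauchy–Schwarz, $\mathbf E|B-B'|\le C\delta^{1/10}n$. Estimate 1 and (4) now give

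$$\mathbf E\big|\mathbf E(P\mid\Phi)-\mathbf EP\big|\le C\beta^{-1}\delta^{1/10}\sqrt n.$$

Exchangeability of the columns and $0\preceq P\preceq I$ imply $|\mathbf EP-\beta I|\le2$.

Given $B$, the matrix $\Phi$ is Gaussian. Hence Lemma 5 applies with $\mathcal T$ equal to left multiplication by $\beta^{-1}\mathbf E(P\mid\Phi)+\delta^2I$. Chevet's inequality, $\mathbf E\|MZ\|\le|M|+\sqrt d\,\|M\|$, gives

$$\mathbf E\|(\mathcal T-I)Z\|\le C\beta^{-2}\delta^{1/10}\sqrt n\le C\delta^{1/20}\sqrt n.$$

A standard normal $n\times d$ matrix has uniform range, and its least singular value exceeds $\sqrt n/2$ outside a negligible event. Thus $V_r^*$ can be coupled with $\mathcal H$ within expected gap $C\delta^{1/20}$.

The errors in Step 1 for $d,2d,\dots,r/2$ form a geometric series with sum at most $C\beta^{1/40}$. Composing the couplings completes the proof. ∎

## 5 Conclusions

For nearly square sub-Gaussian matrices, uniform recoverability holds at the level of the null space itself. When $d=o(\sqrt n)$, that space is asymptotically uniform in total variation for smooth entries, and up to an error $e^{-cn/d}$ in general. For symmetric laws with a non-Gaussian fourth moment, the diagonal of the projection begins to reveal the entry distribution at $d\asymp\sqrt n$. Closeness in principal angles persists for all $d=o(n)$.

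Theorem 2(c) also limits this kind of explanation. For the laws it covers, agreement of recovery thresholds at proportional $d$ cannot come from agreement of the null spaces in total variation.

We have not determined the total variation threshold when the fourth moment equals 3, or proved that $\sqrt n$ is the threshold for skewed laws. Heavy tails, and asymmetric laws with a nonzero mean, are also not covered.
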